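\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[theorem]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\nm}[1]{\Vert #1\Vert_{\mathcal{C}}}

\title{One Residual Suffices: A Short Convergence Proof for A-FedPD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning (FL), most clients are idle in any given round, and \textit{primal dual} methods must decide what to do with their dual variables. The \textit{A-FedPD} method of Sun, Shen and Tao updates them virtually, and its convergence theorem asserts an $\mathcal{O}(1/T)+\mathcal{O}(\epsilon)$ bound on smooth non-convex objectives with $\epsilon$-inexact local solutions. We give a short proof that follows a single residual, the gradient of each local Lagrangian at the averaged model. The primal step gains the squared mean of this residual, the dual step gains its variance, and the theorem follows by adding the two. Neither bounded heterogeneity nor unbiased local errors are assumed. The inequality as originally printed is false, so its constants and its range of parameters have to be corrected; we give a counterexample for each correction. A separate refinement finds the optimal order of the penalty when the number of active clients is at least about the square root of the total.
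\end{abstract}

\section{Introduction}

FL trains one model on data held by $C$ clients, of which only $P$ communicate with the server in each round \citep{mcmahan}. \textit{Federated primal dual} methods attach a dual variable to every client, and this variable grows stale while its owner is idle. \citet{afedpd} call the effect \textit{dual drift} and counter it in \textit{A-FedPD} by moving the idle dual variables with the average of the active models. Their convergence theorem (Theorem~1 there) states that, for $L$-smooth local objectives and a suitable constant penalty $\rho$,
\begin{equation}\label{eq:printed}
\frac1T\sum_{t=1}^T\E\Vert\nabla f(\overline\theta^t)\Vert^2\le\frac{\rho D+R_0}{T}+\mathcal{O}(\epsilon).
\end{equation}
Here $D$ is the objective gap after the first round, $R_0$ is the mean squared length of the first local updates, and $\epsilon$ is the local accuracy. This theorem is our subject. The generalization bound in the same paper is an independent statement, which we do not treat.

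However, Eq.~\eqref{eq:printed} cannot be taken literally. Multiplying all objectives and $\rho$ by $c$ leaves the exact iterates and $R_0$ unchanged, while the left side and $\rho D$ are multiplied by $c^2$. We show that there are quadratic problems on which it fails for every $\rho>0$. \citet{consistency} restate the theorem with unspecified constants in front of $D$ and $R_0$. We prove it in that form, with explicit constants and with a coefficient of $D$ arbitrarily close to the printed value $\rho$.

The proof rests on one observation. Let $z_i$ be the gradient of the $i$-th local Lagrangian at the averaged model. Up to small errors, a round takes a gradient step along the average of the active $z_i$, and replaces each active $z_i$ by that same average. In expectation, the first operation lowers $\rho f$ by the squared mean of $z$. The second lowers the mean square of $z$ by $q$ times its variance, where $q=(P-1)/(C-1)$. Hence the potential
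\[
\rho f+\frac1q\,(\text{mean square of }z)
\]
falls by the mean square of $z$, which dominates $\Vert\nabla f\Vert^2$ and absorbs the errors.

Our contributions are the following.
\begin{itemize}
\item We prove the convergence theorem by adding two one-round inequalities (Theorem~\ref{thm:main}). There is no recursion for local displacements, no contraction estimate for a tracking error, and no free weight to solve for. The whole argument is Section~\ref{sec:round} and Appendix~\ref{ap:main}.
\item We show that the printed statement has to be changed in each place where we change it (Proposition~\ref{prop:examples}).
\item As a supplement, we lower the penalty to order $L\sqrt{C/P}$ when $P(P-1)\ge C-1$ (Theorem~\ref{thm:sharp}). Below this order the method can diverge.
\end{itemize}

\section{Related Work}

\textit{Federated primal average.} \textit{SCAFFOLD} \citep{scaffold} corrects the local steps of \textit{FedAvg} \citep{mcmahan} with control variates. Adding an error term to the objective to form a potential is standard for such methods; \textit{EF21} \citep{ef21} is a particularly clean instance. Our potential is of this general kind.

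\textit{Convex optimization of federated primal dual.} In \textit{TAMUNA}, \citet{tamuna} keep control variates that sum to zero and change only on active clients. The centered dual variables of \textit{A-FedPD} obey the same type of update. The factor $(P-1)/(C-1)$ and the condition $P\ge2$ already occur in their strongly convex analysis. Computing the expected loss of energy under random averaging, as in our Lemma~\ref{lem:avg}, is classical in randomized gossip \citep{gossip}.

\textit{Non-convex optimization of federated primal dual.} \citet{fedpd} obtain the $\mathcal{O}(1/T)$ rate under full participation. \citet{feddyn} obtain it for \textit{FedDyn} under partial participation, and \citet{rec} extend that method to composite objectives and relative local errors. From these analyses we borrow the device of defining local solutions for idle clients too. The proof of \citet{afedpd} combines three lemmas on local displacements with a descent inequality and then solves for a weight. Its second lemma is adapted from \textit{FedDyn}, where each dual variable is, up to sign, the gradient at a stored local model. Virtual updates do not preserve that identity.

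The closest work is \citet{consistency}. Their Theorem~4 restates the result under an additional displacement estimate and conditionally mean-zero local errors. Their Appendix~A.5 sets up a displacement-and-descent lemma, also derives the rate directly from the updates for $P\ge2$ and a sufficient penalty, and gives a counterexample with one active client. The repaired rate and the obstruction at $P=1$ are therefore due to them. They also split the dual update into a common and an active part, as we do, and use an averaged inner product over clients. We have seen that appendix only in excerpts, so we make no line-by-line comparison with it and claim no priority for the identities of Section~\ref{sec:round}. What we offer is the short route from those identities to the theorem.

\section{Methodology}

We recall the method and then express one round through the residual. Table~\ref{tb:notation} lists the notation.

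\begin{table}[h]
\centering
\caption{Notation.}\label{tb:notation}
\begin{tabular}{cl}
\toprule
Symbol & Meaning\\
\midrule
$\cC$ / $\cP^t$ & all $C$ clients / the $P$ clients active in round $t$\\
$\overline a$ / $a_{\cP}$ & average of a family $a=(a_i)_{i\in\cC}$ over $\cC$ / over $\cP^t$\\
$x^t=\overline\theta^t$ & average of the \emph{active} local models, as in \citet{afedpd}\\
$\nm{a}$ & the norm $\big(\frac1C\sum_{i\in\cC}\E\Vert a_i\Vert^2\big)^{1/2}$\\
$q$ & $(P-1)/(C-1)$, with $q=1$ if $C=1$\\
$\kappa$ & $L/\rho$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Preliminaries}

The goal is to minimize $f=\frac1C\sum_{i\in\cC}f_i$ over $\mathbb{R}^d$. \textit{A-FedPD} starts from a given $x^0=\theta^0$ and $\lambda_i^0=0$. In round $t$, each active client returns an approximate minimizer $\theta_i^{t+1}$ of
\[
\mathcal{L}_i^t(\theta)=f_i(\theta)+\langle\lambda_i^t,\theta-\theta^t\rangle+\frac\rho2\Vert\theta-\theta^t\Vert^2 .
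\]
The server then sets
\begin{equation}\label{eq:alg}
x^{t+1}=\frac1P\sum_{i\in\cP^t}\theta_i^{t+1},\qquad
\lambda_i^{t+1}=\lambda_i^t+\begin{cases}\rho(\theta_i^{t+1}-\theta^t),&i\in\cP^t,\\ \rho(x^{t+1}-\theta^t),&i\notin\cP^t,\end{cases}\qquad
\theta^{t+1}=x^{t+1}+\frac1\rho\overline\lambda^{t+1}.
\end{equation}
We regard the iteration as continuing indefinitely. For an idle client, $\theta_i^{t+1}$ denotes the model it would have returned. The set $\cP^t$ is uniform among subsets of size $P$ and independent of $\mathcal{F}^t$, the $\sigma$-field generated by the earlier rounds and all the $\theta_i^{t+1}$. The initial quantities are
\[
D=\E f(x^1)-\inf f,\qquad R_0=\frac1C\sum_{i\in\cC}\E\Vert\theta_i^1-\theta^0\Vert^2 .
\]

\subsection{One Round of A-FedPD}\label{sec:round}

Put $u_i^t=\lambda_i^t-\overline\lambda^t$. Since $\theta^t=x^t+\overline\lambda^t/\rho$,
\begin{equation}\label{eq:grad}
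\nabla\mathcal{L}_i^t(\theta)=\nabla f_i(\theta)+u_i^t+\rho(\theta-x^t).
\end{equation}
Define the residual and the scaled local step by
\[
z_i^t=\nabla\mathcal{L}_i^t(x^t)=\nabla f_i(x^t)+u_i^t,\qquad v_i^t=\rho(x^t-\theta_i^{t+1}).
\]
The $u_i^t$ sum to zero, so $\overline z^t=\nabla f(x^t)$.

Let $(Q_ta)_i=a_i-a_{\cP}$ for $i\in\cP^t$ and $(Q_ta)_i=0$ otherwise. Then $Q_t$ is the orthogonal projection onto the families that vanish outside $\cP^t$ and sum to zero. The dual update in Eq.~\eqref{eq:alg} reads $\lambda_i^{t+1}=\lambda_i^t+\rho(x^{t+1}-\theta^t)-(Q_tv^t)_i$. Centering removes the common term and leaves $u^{t+1}=u^t-Q_tv^t$. Therefore
\begin{equation}\label{eq:round}
x^{t+1}=x^t-\frac1\rho v^t_{\cP},\qquad z^{t+1}=z^t-Q_tv^t+h^t,\qquad\text{where } h_i^t=\nabla f_i(x^{t+1})-\nabla f_i(x^t).
\end{equation}

\section{Theoretical Analysis}

We state the assumptions and the theorem, and then examine how far the statement can be improved. The proofs are in Appendix~\ref{ap:proofs}.

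\begin{assumption}[Smoothness]\label{as:smooth}
Every $\nabla f_i$ is $L$-Lipschitz, where $L>0$, and $f$ is bounded below.
\end{assumption}

\begin{assumption}[Inexact local solutions]\label{as:inexact}
The errors $e_i^t=\nabla\mathcal{L}_i^t(\theta_i^{t+1})$ satisfy $\nm{e^t}^2\le\epsilon$ for every $t$.
\end{assumption}

Assumption~\ref{as:inexact} is implied by the condition $\Vert e_i^t\Vert^2\le\epsilon$ of \citet{afedpd}. The errors may be biased.

\subsection{Optimization}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:inexact} hold and let $q>0$, that is, $P\ge2$ or $C=1$. For every $\delta\in(0,1)$, $\rho\ge14L/(q\delta)$ and $T\ge1$, the iterates of Eq.~\eqref{eq:alg} satisfy
\begin{equation}\label{eq:main}
\frac{1-\delta}{T}\sum_{t=1}^T\E\Vert\nabla f(\overline\theta^t)\Vert^2\le\frac{\rho D+(2\rho^2R_0+3\epsilon)/q}{T}+\frac{5\epsilon}{\delta}.
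\end{equation}
\end{theorem}

\begin{remark}
With $\delta=1/2$, the average squared gradient is at most $(2\rho D+4\rho^2R_0/q)/T+(20+6/(qT))\epsilon$. The penalty does not depend on $T$, on $\epsilon$ or on the heterogeneity. Thus $\mathcal{O}(\epsilon^{-1})$ rounds give error $\mathcal{O}(\epsilon)$, as \citet{afedpd} claim.
\end{remark}

\begin{remark}
The proof bounds the larger quantity $\nm{z^t}^2=\E\Vert\nabla f(x^t)\Vert^2+\nm{z^t-\overline z^t}^2$. Its second term measures the distance of $u_i^t$ from the ideal value $\nabla f(x^t)-\nabla f_i(x^t)$. So the dual drift obeys the same bound as the gradient.
\end{remark}

\subsection{Sharpness}

Theorem~\ref{thm:main} departs from Eq.~\eqref{eq:printed} in four places: the coefficient of $R_0$, the exclusion of $P=1<C$, the dependence of $\rho$ on participation, and the factor $1-\delta$. None of the four can be dropped.

\begin{proposition}\label{prop:examples}
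Each of the following occurs for some one-dimensional problem satisfying Assumption~\ref{as:smooth}, with exact local minimization ($\epsilon=0$).
\begin{enumerate}
\item[(a)] If $2\le P<C$ and $L^2>2P/(1-q)$, then for every $\rho>0$, Eq.~\eqref{eq:printed} fails for all large $T$. An instance is $C=3$, $P=2$, $L=3$.
\item[(b)] If $P=1<C$, then for every $\rho>0$, $\inf_{t\ge1}\E\Vert\nabla f(x^t)\Vert^2>0$.
\item[(c)] Given $2\le P<C$ with $C$ even and $0<\rho<L/\sqrt q$, the left side of Eq.~\eqref{eq:printed} is unbounded in $T$.
\item[(d)] Given any $P\le C$, $\rho>L$ and $B\ge0$, the left side of Eq.~\eqref{eq:printed} exceeds $(\rho D+BR_0)/T$ for some $T$.
\end{enumerate}
\end{proposition}

By (c), no penalty depending on $L$ alone works for all participation ratios. A slightly longer computation reaches the threshold in (c), up to a constant, whenever $P(P-1)\ge C-1$.

\begin{theorem}\label{thm:sharp}
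Let Assumptions~\ref{as:smooth} and~\ref{as:inexact} hold, let $q>0$, and put $m=\max\{1,1/(qP)\}$. For $\rho\ge6L\sqrt{m/q}$ and $T\ge1$,
\[
\frac1T\sum_{t=1}^T\E\Vert\nabla f(\overline\theta^t)\Vert^2\le\frac{2\rho D+m(11\rho^2R_0+12\epsilon)}{T}+18\epsilon .
\]
\end{theorem}

\begin{remark}
If $P(P-1)\ge C-1$, then $m=1$ and the bound is at most $(2\rho D+11\rho^2R_0)/T+30\epsilon$. The smallest admissible $\rho$ gives $D$ a coefficient of order $L\sqrt{C/P}$, compared with $LC/P$ in the bound of \citet{feddyn} for \textit{FedDyn}.
\end{remark}

\section{Conclusion}

A round of \textit{A-FedPD} is, up to small errors, a gradient step and a gossip step driven by the same residual. Their gains add up to its mean square, and this gives the $\mathcal{O}(1/T)+\mathcal{O}(\epsilon)$ bound from smoothness alone. The method needs two active clients and a penalty that grows as participation falls.

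\begin{thebibliography}{10}
\small
\bibitem[Acar et~al.(2021)]{feddyn} D.~A.~E. Acar, Y.~Zhao, R.~Matas Navarro, M.~Mattina, P.~N. Whatmough and V.~Saligrama. Federated learning based on dynamic regularization. \textit{ICLR}, 2021.
\bibitem[Boyd et~al.(2006)]{gossip} S.~Boyd, A.~Ghosh, B.~Prabhakar and D.~Shah. Randomized gossip algorithms. \textit{IEEE Transactions on Information Theory}, 52(6), 2006.
\bibitem[Condat et~al.(2023)]{tamuna} L.~Condat, I.~Agarsk\'y, G.~Malinovsky and P.~Richt\'arik. TAMUNA: Doubly accelerated distributed optimization under partial participation. arXiv:2302.09832, 2023.
\bibitem[Dai et~al.(2026)]{rec} S.~Dai, J.~Pan and M.~Yan. Relative-error composite federated optimization with one server-side proximal step per round. arXiv:2611.04448, 2026.
\bibitem[Karimireddy et~al.(2020)]{scaffold} S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~Reddi, S.~Stich and A.~T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. \textit{ICML}, 2020.
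\bibitem[McMahan et~al.(2017)]{mcmahan} B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson and B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. \textit{AISTATS}, 2017.
\bibitem[Richt\'arik et~al.(2021)]{ef21} P.~Richt\'arik, I.~Sokolov and I.~Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. \textit{NeurIPS}, 2021.
\bibitem[Sun et~al.(2024)]{afedpd} Y.~Sun, L.~Shen and D.~Tao. A-FedPD: Aligning dual-drift is all federated primal-dual learning needs. \textit{NeurIPS}, 2024. arXiv:2409.18915.
\bibitem[Sun and Tao(2026)]{consistency} Y.~Sun and D.~Tao. A consistency principle for federated learning. arXiv:2611.39510, 2026.
\bibitem[Zhang et~al.(2020)]{fedpd} X.~Zhang, M.~Hong, S.~Dhople, W.~Yin and Y.~Liu. FedPD: A federated learning framework with optimal rates and adaptivity to non-IID data. arXiv:2005.11418, 2020.
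\end{thebibliography}

\appendix

\paragraph{Limitations.} As in the original theorem, the local accuracy is assumed and is not derived for a particular solver. We do not claim that our coefficient of $R_0$ is optimal. When $P$ is much smaller than $\sqrt C$, a gap remains between Proposition~\ref{prop:examples}(c) and Theorem~\ref{thm:sharp}.

\section{Proofs}\label{ap:proofs}

Appendix~\ref{ap:main} proves Theorem~\ref{thm:main}. It uses nothing from Appendix~\ref{ap:sharp}, which contains the supplementary results.

\subsection{Optimization}\label{ap:main}

\subsubsection{Important Lemma}

\begin{lemma}\label{lem:avg}
Every square-integrable $\mathcal{F}^t$-measurable family $a$ satisfies
\[
\E[a_{\cP}\mid\mathcal{F}^t]=\overline a,\qquad \E\Vert a_{\cP}\Vert^2\le\nm{a}^2,\qquad \nm{Q_ta}^2=q\big(\nm{a}^2-\E\Vert\overline a\Vert^2\big).
\]
\end{lemma}

\begin{proof}
A client is active with probability $P/C$. This gives the first claim and, with Jensen's inequality, the second. A pair of clients is active with probability $qP/C$, so
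\[
\E\sum_{i\in\cP^t}\Vert a_i-a_{\cP}\Vert^2=\frac1P\,\E\sum_{\{i,j\}\subseteq\cP^t}\Vert a_i-a_j\Vert^2=\frac qC\,\E\sum_{\{i,j\}\subseteq\cC}\Vert a_i-a_j\Vert^2=q\,\E\sum_{i\in\cC}\Vert a_i-\overline a\Vert^2 .
\]
Dividing by $C$ gives the third.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

Fix a round $t$ and omit its index. Put $r=v-z$. By Eq.~\eqref{eq:grad}, $r_i=\nabla f_i(\theta_i^{t+1})-\nabla f_i(x^t)-e_i$. Smoothness gives $\Vert r_i\Vert\le\kappa\Vert v_i\Vert+\Vert e_i\Vert$ and $\Vert h_i\Vert\le\kappa\Vert v_{\cP}\Vert$. As $\kappa<1$, all second moments are finite by induction on $t$, and
\begin{equation}\label{eq:err}
\nm{r}\le\kappa\nm{v}+\sqrt\epsilon,\qquad \nm{h}\le\kappa\nm{v}.
\end{equation}
Let $N=\nm{z}+\nm{r}$, so that $\nm{v}\le N$.

\textbf{The primal step gains the squared mean.} Since $f$ is $L$-smooth and $\nabla f(x^t)=\overline z$, Eq.~\eqref{eq:round} and Lemma~\ref{lem:avg} give
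\begin{equation}\label{eq:primal}
\rho\,\E[f(x^{t+1})-f(x^t)]\le-\E\langle\overline z,\overline z+\overline r\rangle+\frac\kappa2\E\Vert v_{\cP}\Vert^2\le-\E\Vert\overline z\Vert^2+\nm{z}\nm{r}+\kappa N^2 .
\end{equation}

\textbf{The dual step gains the variance.} By Eq.~\eqref{eq:round}, $z^{t+1}=[(I-Q)z-Qr]+h$. The bracket has norm at most $N$, its two terms are orthogonal, and $\nm{h}\le\kappa N$. Hence $\nm{z^{t+1}}^2\le\nm{z}^2-\nm{Qz}^2+\nm{Qr}^2+3\kappa N^2$, and by Lemma~\ref{lem:avg},
\begin{equation}\label{eq:dual}
\frac1q\big(\nm{z^{t+1}}^2-\nm{z}^2\big)\le-\nm{z}^2+\E\Vert\overline z\Vert^2+\nm{r}^2+\frac{3\kappa}qN^2 .
\end{equation}

\textbf{Adding the two.} Let $\Phi^t=\rho\,(\E f(x^t)-\inf f)+\nm{z^t}^2/q\ge0$. In the sum of Eq.~\eqref{eq:primal} and Eq.~\eqref{eq:dual}, the term $\E\Vert\overline z\Vert^2$ cancels:
\begin{align*}
\Phi^{t+1}-\Phi^t&\le-\nm{z}^2+N\nm{r}+\frac{4\kappa}qN^2\\
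&\le-\Big(1-\frac{7\kappa}q\Big)N^2+3N\sqrt\epsilon\\
&\le-(1-\delta)N^2+\frac{5\epsilon}\delta .
\end{align*}
The second line uses $\nm{z}^2\ge N^2-2N\nm{r}$ and $\nm{r}\le\kappa N+\sqrt\epsilon$. The third uses $7\kappa/q\le\delta/2$ and $3N\sqrt\epsilon\le\delta N^2/2+9\epsilon/(2\delta)$. Since $N^2\ge\nm{z}^2\ge\E\Vert\nabla f(x^t)\Vert^2$, summing over $t=1,\dots,T$ bounds the left side of Eq.~\eqref{eq:main} by $\Phi^1/T+5\epsilon/\delta$.

Finally, $z^1=(I-Q_0)v^0-r^0+h^0$ and $\nm{v^0}^2=\rho^2R_0$. So Eq.~\eqref{eq:err} gives
\begin{equation}\label{eq:init}
\nm{z^1}^2\le\big((1+2\kappa)\rho\sqrt{R_0}+\sqrt\epsilon\big)^2\le\tfrac32(1+2\kappa)^2\rho^2R_0+3\epsilon .
\end{equation}
As $\kappa\le1/14$, we obtain $\Phi^1\le\rho D+(2\rho^2R_0+3\epsilon)/q$. \qed

\subsection{Sharpness}\label{ap:sharp}

Write $w=z-\overline z$ and $s=(1-q)/P=1-qC/P$. For $a$ as in Lemma~\ref{lem:avg},
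\begin{equation}\label{eq:var}
\E\Vert a_{\cP}\Vert^2=\E\Vert\overline a\Vert^2+s\nm{a-\overline a}^2 .
\end{equation}
Indeed, since $a_{\cP}$ is conditionally unbiased, we may assume $\overline a=0$. Taking expectations in $\sum_{i\in\cP^t}\Vert a_i\Vert^2=P\Vert a_{\cP}\Vert^2+\sum_i\Vert(Qa)_i\Vert^2$ then gives $P\nm{a}^2=P\,\E\Vert a_{\cP}\Vert^2+qC\nm{a}^2$.

\subsubsection{Proof of Proposition~\ref{prop:examples}}

In every example the local Lagrangians are strongly convex, so their stationary points are their unique minimizers.

\textbf{(a) and (b).} Take $f_i(x)=\frac L2x^2+b_ix$ with $\overline b=0$ and $b\ne0$, and start at $x^0=0$. Put $\alpha=\rho/(\rho+L)$. Exact solutions satisfy $v=\alpha z$, so $R_0=\nm{w^0}^2/(\rho+L)^2>0$, and Eq.~\eqref{eq:round} becomes
\[
x^{t+1}=\alpha x^t-\frac{w^t_{\cP}}{\rho+L},\qquad w^{t+1}=w^t-\alpha Q_tw^t .
\]
Lemma~\ref{lem:avg} gives $\nm{w^{t+1}}^2=(1-q\alpha(2-\alpha))\nm{w^t}^2\ge(1-q)\nm{w^t}^2$. By Eq.~\eqref{eq:var},
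\[
D=\frac{LsR_0}2,\qquad \E(x^{t+1})^2\ge\alpha^2\,\E(x^t)^2+sR_0(1-q)^t .
\]
If $P=1<C$, then $q=0$ and $s=1$, so $\E f'(x^t)^2\ge L^2R_0$ for all $t\ge1$. This is (b). If $2\le P<C$, unroll the recursion, sum, and use $1-\alpha^2\le2L/(\rho+L)$:
\[
\sum_{t\ge1}\E f'(x^t)^2\ge\frac{L^2sR_0}{(1-\alpha^2)q}\ge\frac{L(\rho+L)sR_0}{2q}=\frac1q\Big(\rho D+\frac{L^2s}2R_0\Big).
\]
This exceeds $\rho D+R_0$ when $L^2s>2$, which proves (a).

\textbf{(c).} We use opposite curvatures, as \citet{fedpd} do for \textit{FedAvg}. Choose $\ell$ with $\sqrt q\,\rho<\ell<\min\{\rho,L\}$, and let $0<\ell'<\ell$. Give half of the clients $f_i(x)=\ell x^2/2$ and the sign $\sigma_i=1$. Give the others $f_i(x)=-\ell'x^2/2$ and $\sigma_i=-1$. Then $f(x)=(\ell-\ell')x^2/4$. Write $\rho/(\rho+f_i'')=a+b\sigma_i$, where $b\ne0$. As $\ell'\to\ell$, we have $a\to(1-\ell^2/\rho^2)^{-1}>(1-q)^{-1}$. Fix $\ell'$ with $(1-q)a>1$, and start at $x^0=1$.

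By Eq.~\eqref{eq:grad}, $\theta_i^{t+1}=(a+b\sigma_i)(x^t-u_i^t/\rho)$. Polarizing the last identity of Lemma~\ref{lem:avg} shows that $\E Q_t$ is $q$ times the centering map. By induction, $\E u_i^t=\rho\sigma_i\xi^t$ for scalars $\xi^t$, and
\[
y^t:=\begin{pmatrix}\E x^t\\ \xi^t\end{pmatrix}=A^t\begin{pmatrix}1\\0\end{pmatrix},\qquad A=\begin{pmatrix}a&-b\\ qb&1-qa\end{pmatrix}.
\]
Suppose the left side of Eq.~\eqref{eq:printed} were bounded. Then $\E x^t=\mathcal{O}(\sqrt t)$, and the same holds for $\xi^t=(a\,\E x^t-\E x^{t+1})/b$. Since $qb\ne0$, the vectors $y^0$ and $y^1$ span $\mathbb{R}^2$, so $\Vert A^t\Vert=\mathcal{O}(\sqrt t)$. But $A$ has trace $1+(1-q)a>2$, and hence an eigenvalue of modulus greater than one. This is a contradiction.

\textbf{(d).} Let $\gamma=L/(\pi\rho)<1$. Give every client the same function $f$, with
\[
f'(x)=\begin{cases}-1+\gamma\sin^2(\pi\rho x),&x\le T/\rho,\\ -1+L(x-T/\rho),&x\ge T/\rho.\end{cases}
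\]
It is $L$-smooth and bounded below. The clients agree, so $u^t=0$ and $f'(x^{t+1})+\rho(x^{t+1}-x^t)=0$. From $x^0=0$ we get $x^t=t/\rho$ for $t\le T$. Therefore
\[
\sum_{t=1}^Tf'(x^t)^2=T,\qquad \rho D+BR_0=(T-1)\Big(1-\frac\gamma2\Big)+\frac\rho{2L}+\frac B{\rho^2},
\]
and the first quantity is larger for large $T$. \qed

\subsubsection{Proof of Theorem~\ref{thm:sharp}}

Put $\beta=mq=\max\{q,1/P\}\le1$ and $\nu=\kappa\sqrt{m/q}\le1/6$. Then $\kappa\le\kappa/\sqrt\beta\le\nu$. Eq.~\eqref{eq:err}, Eq.~\eqref{eq:primal} and Eq.~\eqref{eq:init} needed only $\kappa<1$, so they remain valid. Let
\[
M=\E\Vert\overline v\Vert^2+\beta\nm{v-\overline v}^2 .
\]
Eq.~\eqref{eq:var} gives $\E\Vert v_{\cP}\Vert^2\le M$, and so $\nm{h}^2\le\kappa^2M$. Since $\nm{v}^2\le M/\beta$, Eq.~\eqref{eq:err} gives $\nm{r}^2\le2\nu^2M+2\epsilon$.

Substitute $2\langle\overline z,\overline v\rangle=\Vert\overline z\Vert^2+\Vert\overline v\Vert^2-\Vert\overline r\Vert^2$ into the first inequality of Eq.~\eqref{eq:primal}. Also apply Young's inequality with weights $1+q/2$ and $1+2/q$ to $w^{t+1}=[(I-Q)w-Qr]+(h-\overline h)$. With Lemma~\ref{lem:avg}, these give
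\begin{align*}
2\rho\,\E[f(x^{t+1})-f(x^t)]&\le-\E\Vert\overline z\Vert^2-\E\Vert\overline v\Vert^2+\nm{r}^2+\nu M,\\
\nm{w^{t+1}}^2-\nm{w}^2&\le-\frac q2\nm{w}^2+\frac{3q}2\nm{r}^2+\frac{3\kappa^2}qM .
\end{align*}
Let $\Psi^t=2\rho\,(\E f(x^t)-\inf f)+4m\nm{w^t}^2\ge0$. Using $2\nm{w}^2\ge\nm{v-\overline v}^2-2\nm{r}^2$, we obtain
\[
\Psi^{t+1}-\Psi^t+\E\Vert\nabla f(x^t)\Vert^2\le-(1-\nu-12\nu^2)M+(1+8\beta)\nm{r}^2\le-(1-\nu-30\nu^2)M+18\epsilon\le18\epsilon .
\]
By Eq.~\eqref{eq:init} with $\kappa\le1/6$, we have $4\nm{w^1}^2\le4\nm{z^1}^2\le11\rho^2R_0+12\epsilon$. Summing over $t=1,\dots,T$ proves the theorem. \qed

\end{document}
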